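# Optimal Size Guarantees for Bayesian Coresets with Smooth Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset is a weighted subset of a dataset that has nearly the same posterior. This paper determines how large such a subset must be when the log-likelihoods are smooth. For log-concave models with dimension $d$ and condition number $\kappa$, $O(\kappa d/\varepsilon)$ points give KL divergence $\varepsilon$, however large the dataset. Without log-concavity, $O(\kappa^2d/\varepsilon)$ points suffice for a concentrated posterior restricted to its bulk. The construction uses one gradient per datum, and both sizes have matching lower bounds.

## 1 Introduction

Consider a prior $p_0$ on $z\in\mathbb R^d$ and $N$ observations with negative log-likelihoods $f_1,\dots,f_N$. Weights $w\in[0,\infty)^N$ define a distribution

$$p_w(z)\propto p_0(z)\exp\Big(-\sum_{n=1}^N w_nf_n(z)\Big).$$

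The posterior $p$ is the case where every weight is one. If $w$ has few nonzero entries and $p_w$ is close to $p$, then $w$ is a *Bayesian coreset* [9]. Any inference algorithm can be run on it at a cost that no longer involves $N$.

The basic question is how many points are needed. The strongest general guarantee we know of is due to Campbell [3]. Under tail and alignment conditions, $\mathrm{polylog}(N)$ points with optimally chosen weights keep the KL divergence bounded as $N\to\infty$. The same paper shows that $d$ points are necessary. This leaves open whether growth with $N$ is needed, how the size depends on dimension and accuracy, and whether good weights can be found efficiently.

This paper answers these questions for smooth likelihoods, using an idea from variational inference. Domke [8] bounds the second moment of a subsampled gradient by comparing each $\nabla f_n$ with its value at a stationary point. Smoothness then reduces the problem to moments of the distance from that point. We apply this argument under the posterior, after arranging for all components to share one stationary point.

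### 1.1 Contributions

Suppose that $f_n$ is $M_n$-smooth. The condition number $\kappa$ is $\sum_nM_n$ times the squared width of the posterior. It stays bounded as $N$ grows if the average $M_n$ is bounded and the posterior contracts at the usual rate.

**Bound for smooth models:** If the posterior has Gaussian concentration and is supported within $\sqrt d$ widths of a point, then $O(\kappa^2d/\varepsilon)$ points give divergence $\varepsilon$ in both directions (Thm. 3). No convexity is needed.

**Bound for log-concave models:** With convexity, $O(\kappa d/\varepsilon)$ points give $\mathrm{KL}(p\|p_w)\le\varepsilon$, with no restriction on the support (Thm. 4). The other direction costs logarithmic factors. There is also a version for matrix smoothness (Cor. 5).

**Lower bounds:** When $\kappa$ and $1/\varepsilon$ are polynomial in $d$, the first size is optimal up to a constant, and so is the second if $\kappa\le d$ (Thm. 6). The second remains optimal up to logarithms for $\kappa/\varepsilon$ as large as $\exp(d^{\Omega(1)})$ (Thm. 7).

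One algorithm attains both upper bounds. Its running time is linear in $N$, and it never samples from a posterior.

## 2 Setup

We call $f_n$ $M_n$-smooth if $\nabla f_n$ is $M_n$-Lipschitz, where $M_n>0$. Let $M=\sum_nM_n$ and $\pi_n=M_n/M$. This is the "proportional" sampling distribution of [8]. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

The subsampling bound of [8, Sec. 3.4] uses a different stationary point for each $f_n$. These points are typically at distance of order one from the posterior, whose width is of order $N^{-1/2}$. That is too far for our purposes. So we fix an *anchor* $\bar z$ and define

$$\phi_n(z)=\frac{f_n(z)-f_n(\bar z)-\nabla f_n(\bar z)^\top(z-\bar z)}{\pi_n}.$$

Every $\phi_n$ is $M$-smooth and stationary at $\bar z$. Therefore

$$\|\nabla\phi_n(z)\|\le M\|z-\bar z\|,\qquad |\phi_n(z)|\le Q(z):=\tfrac M2\|z-\bar z\|^2. \tag{1}$$

We work with $y_n=\pi_nw_n$ and write $p_y$ for $p_w$. Call $y$ **balanced** if it is a probability vector and $\sum_nw_n\nabla f_n(\bar z)=\sum_n\nabla f_n(\bar z)$. For balanced $y$ the linear terms cancel, so

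$$p_y\propto p\,e^{-\Delta_y},\qquad \Delta_y=\sum_n(y_n-\pi_n)\phi_n. \tag{2}$$

We measure error by

$$\Phi(y)=\mathrm{KL}(p\|p_y),\qquad J(y)=\mathrm{KL}(p\|p_y)+\mathrm{KL}(p_y\|p).$$

Both are infinite if $p_y$ cannot be normalized.

The coreset is produced by a random walk on balanced vectors.

**Algorithm 1.** Given a budget $K\ge4(d+1)$, set $y=\pi$ and $a_n=(1,\nabla f_n(\bar z)/M_n)\in\mathbb R^{d+1}$. While the number $s$ of nonzero entries of $y$ exceeds $K$:

1. Draw a uniformly random subset $B$ of size $2(d+1)$ from $\{n:0<y_n\le2/s\}$.
2. Draw a uniformly random unit vector $\xi$ from the subspace $\{\xi\in\mathbb R^B:\sum_n\xi_n\sqrt{y_n}\,a_n=0\}$.
3. Set $\eta=\min\{1,s/(K^3d^6)\}$ and $\theta=\min\{\eta/\sqrt s,\ \min_{n\in B}\sqrt{y_n}/|\xi_n|\}$.
4. Add $\delta_n=\theta\xi_n\sqrt{y_n}$ to $y_n$ for each $n\in B$.

Call the final vector $\hat y$, and return $w_n=\hat y_n/\pi_n$.

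The set in step 1 has at least $s/2$ elements, and the subspace in step 2 has dimension at least $d+1$. The choices of $\xi$ and $\theta$ keep $y$ balanced.

## 3 Size Bounds

### 3.1 Technical Lemmas

The upper bounds rest on two lemmas, both proved in the appendix. The first describes the walk. Assign to each step the *duration* $\omega=4\eta^2/s^2$, and let $\Omega$ be the total duration.

**Lemma 1.** *Given the past, each step $\delta$ is symmetrically distributed and satisfies*

$$\mathbb E\,\delta\delta^\top\preceq\omega\operatorname{diag}(y),\qquad \|\delta\|_1\le3\sqrt d\,\eta/s .$$

*Moreover $\mathbb E\,\Omega\lesssim1/K$. The expected number of steps is $O(N+K^5d^{12})$, and each takes $O(d^3)$ expected arithmetic operations.*

Thus the walk adds no more noise, up to a constant, than drawing $K$ points independently from $\pi$, and it also stays balanced.

The second lemma concerns **log-concave models**. This means that $p_0=e^{-f_0}$ for a closed convex $f_0:\mathbb R^d\to\mathbb R\cup\{\infty\}$, that every $f_n$ is convex, and that $\bar z$ is a mode of $p$. Let $P$ be the Poincaré constant of $p$. This is the smallest number such that $\operatorname{Var}_pX\le P\,\mathbb E_p\|\nabla X\|^2$ for all locally Lipschitz $X$.

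**Lemma 2.** *Take a log-concave model and $\kappa\ge\max\{1,PM\}$. Let $y$ be balanced with $\Phi(y)\le1$, and define $\Gamma_y=\sum_ny_n(\phi_n-\mathbb E_{p_y}\phi_n)^2$. Then, with norms taken under $p_y$,*

$$\|\Gamma_y\|_q\lesssim q^3\kappa d\quad\text{for all }q\ge1,\qquad \|Q\|_4\lesssim\kappa d^2.$$

The proof bounds $\Gamma_y$ through $\sum_ny_n\|\nabla\phi_n\|^2$, which is the expected squared norm of a subsampled gradient.

### 3.2 Basic Size Bound

Call $p$ **$\sigma$-concentrated** if $\mathbb E_p\exp((X-\mathbb E_pX)^2/\sigma^2)\le2$ for every 1-Lipschitz $X$. A log-Sobolev inequality implies this, with $\sigma^2$ of the order of its constant. In the next result the prior is arbitrary.

**Theorem 3.** *Suppose that $p$ is $\sigma$-concentrated and that the prior is supported in the ball of radius $\sigma\sqrt D$ around $\bar z$. Let $\kappa\ge\max\{1,\sigma^2M\}$. Then*

$$\mathbb E\min\{1,J(\hat y)\}\lesssim\frac{\kappa^2D}{K}.$$

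*Proof.* Let $v=\kappa^2D$. We may assume $v\le K$. Put $X_n=\phi_n-\mathbb E_p\phi_n$. By (1), $\phi_n$ is $M\sigma\sqrt D$-Lipschitz on the ball, and its restriction extends to $\mathbb R^d$ with the same constant. Hence

$$\mathbb E_p\,e^{X_n^2/v}\le2,\qquad |X_n|\le M\sigma^2D\le v\ \text{ on the ball}. \tag{3}$$

Fix $z$ in the ball. Let $y_t$ be the iterate after $t$ steps, and let $\omega_t$ be the duration of the next step. Define

$$A_t=\sum_n(y_{t,n}-\pi_n)X_n(z),\qquad V_t=\sum_{u<t}\omega_u\sum_ny_{u,n}X_n(z)^2 .$$

By Lemma 1, the increments of $A_t$ are conditionally symmetric and bounded by $3v/K^3\le1/4$. Their conditional variances are at most the increments of $V_t$. Since $\cosh x\le1+x^2$ for $|x|\le1$, the process $\exp(-4A_t-16V_t)$ is a supermartingale.

Let $\tau$ be the first time $t$ at which either the walk has ended or $16v\sum_{u\le t}\omega_u>1$. This stopping time does not depend on $z$. We have

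$$\begin{aligned}
\mathbb E\,e^{-2A_\tau}&\le\big(\mathbb E\,e^{-4A_\tau-16V_\tau}\big)^{1/2}\big(\mathbb E\,e^{16V_\tau}\big)^{1/2}&&\text{(Cauchy–Schwarz)}\\
&\le\mathbb E\,e^{16V_\tau}&&\text{(supermartingale, }V_\tau\ge0)\\
&\le1+\mathbb E\sum_{u<\tau}16v\,\omega_u\sum_ny_{u,n}\big(e^{X_n(z)^2/v}-1\big).&&\text{(Jensen)}
\end{aligned}$$

The last line uses that the coefficients $16v\,\omega_uy_{u,n}$ sum to at most one. Integrating over $z\sim p$ and using (3) gives

$$\mathbb E\big[\mathbb E_pe^{-2A_\tau}-1\big]\le16v\,\mathbb E\,\Omega .$$

By (2), $p_{y_\tau}\propto p\,e^{-A_\tau}$, and $\mathbb E_pA_\tau=0$. Jensen's inequality now gives

$$\begin{aligned}
\mathrm{KL}(p\|p_{y_\tau})&=\log\mathbb E_pe^{-A_\tau}\le\tfrac12\log\mathbb E_pe^{-2A_\tau},\\
\mathrm{KL}(p_{y_\tau}\|p)&\le\log\mathbb E_p(p_{y_\tau}/p)^2\le\log\mathbb E_pe^{-2A_\tau}.
\end{aligned}$$

So $\mathbb E\,J(y_\tau)\le24v\,\mathbb E\,\Omega$. By Markov's inequality, the walk is unfinished at time $\tau$ with probability at most $16v\,\mathbb E\,\Omega$. Lemma 1 completes the proof. ∎

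It follows that $K=O(d+\kappa^2D/\varepsilon)$ gives $J(\hat y)\le\varepsilon$ with probability $0.9$, for any $\varepsilon\le1$.

An unbounded prior can first be truncated. For $\beta\le1/2$, a $\sigma$-concentrated posterior has mass $1-\beta$ in a ball around its mean with $D\lesssim d+\log(1/\beta)$. Conditioning on this ball costs $\beta$ in total variation and increases $\sigma$ by at most a constant factor. The coreset posterior is then restricted to the same ball.

### 3.3 Log-Concave Models

Convexity removes the ball and saves a factor of $\kappa$. It also lets us measure width by the Poincaré constant, which is finite for every log-concave distribution.

**Theorem 4.** *Take a log-concave model and $\kappa\ge\max\{1,PM\}$. Then*

$$\mathbb E\min\{1,\Phi(\hat y)\}\lesssim\frac{\kappa d}{K},\qquad \mathbb E\min\{1,J(\hat y)\}\lesssim\frac{\kappa d\log^3(2\kappa d)}{K}.$$

*Proof.* We may assume that $K/(\kappa d)$ exceeds a large constant. Consider a step $\delta$ from a balanced $y$ with $\Phi(y)\le1/2$. Put $g=\sum_n\delta_n\phi_n$, and follow the path $y+t\delta$.

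For $t<1$ we have $y+t\delta\ge(1-t)y$. By Appendix A.2, the distributions along this path are then normalizable and depend smoothly on $t$. Let $\mathbb E_t$ and $\operatorname{cum}_t$ denote their expectations and joint cumulants. Writing $\Delta=\Delta_y+tg$, equation (2) gives

$$\Phi=\mathbb E_p\Delta+\log\mathbb E_pe^{-\Delta},\qquad J=\mathbb E_p\Delta-\mathbb E_t\Delta .$$

Differentiating a cumulant of fixed functions inserts $-g$ as an extra argument. So $\Phi'=\mathbb E_pg-\mathbb E_tg$, and

$$\begin{aligned}
\Phi''&=\operatorname{Var}_tg,&\Phi'''&=-\operatorname{cum}_t(g,g,g),\\
J''&=2\operatorname{Var}_tg-\operatorname{cum}_t(g,g,\Delta),&J'''&=-3\operatorname{cum}_t(g,g,g)+\operatorname{cum}_t(g,g,g,\Delta).
\end{aligned}$$

*Remainder terms.* Since $0\le\phi_n\le Q$, we have $|g|\le\|\delta\|_1Q$ and $|\Delta|\le Q$. While $\Phi\le1$, Lemma 2 gives

$$|\Phi'|\lesssim\|\delta\|_1\kappa d^2\lesssim\kappa d/K.$$

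Thus $\Phi$ stays below one for all $t<1$. By Fatou's lemma, $p_{y+\delta}$ is normalizable. By dominated convergence, $\Phi$ and $J$ are continuous at $t=1$.

A joint cumulant of order at most four is bounded by a constant times the product of the $L^4$ norms. Using $\eta/s\le K^{-3}d^{-6}$ and $\kappa d\le K$, we get

$$|\Phi'''|+|J'''|\lesssim\|\delta\|_1^3(\kappa d^2)^4\lesssim\omega\kappa d\cdot\frac\eta s\,\kappa^3d^{17/2}\le\omega\kappa d. \tag{4}$$

*The first bound.* The first-order Taylor term is linear in $\delta$, so it has mean zero. Let $\tilde g=g-\mathbb E_{p_y}g$. Lemma 1 gives, for every $z$,

$$\mathbb E_\delta\,\tilde g(z)^2\le\omega\,\Gamma_y(z). \tag{5}$$

Taylor's theorem, (4), (5) and Lemma 2 show that

$$\mathbb E_\delta\Phi(y+\delta)-\Phi(y)\lesssim\omega\kappa d .$$

Stop the walk when it ends or when $\Phi$ first exceeds $1/2$. The expected value of $\Phi$ at that time is $O(\kappa d\,\mathbb E\,\Omega)=O(\kappa d/K)$. In either case, $\min\{1,\Phi(\hat y)\}$ is at most twice the stopped value.

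*The second bound.* Now suppose $J(y)\le1/2$, and let $\ell=\log(p_y/p)$. This equals $-\Delta_y$ plus a constant. Under $p_y$ we have

$$0\le\mathbb E\,\ell\le\tfrac12,\qquad \mathbb E\,\ell_+\le\tfrac12+\tfrac1e\le1,\qquad \|\ell\|_2\le\tfrac12+\|Q\|_2\lesssim\kappa d^2.$$

The middle bound uses $-x\log x\le1/e$. At $t=0$,

$$-\operatorname{cum}_0(g,g,\Delta)=\mathbb E[\tilde g^2\ell]-\mathbb E[\tilde g^2]\,\mathbb E\,\ell\le\mathbb E[\tilde g^2\ell_+].$$

By (5), the average of the right side over $\delta$ is at most $\omega\,\mathbb E[\Gamma_y\ell_+]$. Hölder's inequality with $q=3+\log(\kappa d)$ gives

$$\mathbb E[\Gamma_y\ell_+]\le\|\Gamma_y\|_q\,\|\ell\|_2^{2/q}\,(\mathbb E\,\ell_+)^{1-2/q}\lesssim\kappa d\log^3(2\kappa d).$$

So the expected increase of $J$ is $O(\omega\kappa d\log^3(2\kappa d))$. Stopping when $J$ exceeds $1/2$ finishes the proof as before. ∎

If $p$ is $\mu$-strongly log-concave, then $P\le1/\mu$. We may then take $\kappa$ to be the usual finite-sum condition number $\max\{1,\sum_nM_n/\mu\}$.

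Strong log-concavity is not required, however. Klartag [12] shows that $P\lesssim\log(2d)\,\|\operatorname{Cov}(p)\|_2$ for every log-concave $p$. So the size is independent of $N$ whenever the average $M_n$ is bounded and the posterior covariance is $O(1/N)$.

### 3.4 Generalized Smoothness

A scalar constant is wasteful if a likelihood curves sharply only in directions where the posterior is narrow. As in [8], this can be addressed by letting $M_n$ be a matrix.

**Corollary 5.** *Take a log-concave model with $\nabla^2f_n\preceq M_n$ almost everywhere, for nonzero matrices $M_n\succeq0$. Let $\Sigma=\operatorname{Cov}(p)$ and $\varepsilon\le1$. There is a coreset with $\mathrm{KL}(p\|p_w)\le\varepsilon$ and size*

$$O\Big(\frac d\varepsilon\Big(1+\log(2d)\sum_n\|\Sigma^{1/2}M_n\Sigma^{1/2}\|_2\Big)\Big).$$

*Proof.* Substitute $z=\bar z+\Sigma^{1/2}u$, which preserves KL divergences. As a function of $u$, $f_n$ is $\|\Sigma^{1/2}M_n\Sigma^{1/2}\|_2$-smooth. The posterior of $u$ has identity covariance, so its Poincaré constant is $O(\log(2d))$ by [12]. Apply Theorem 4. ∎

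The matrix smoothness of [8] gives $(\nabla^2f_n)^2\preceq M_n^2$. This implies our condition, because the matrix square root is monotone.

## 4 Lower Bounds

The following results hold for every choice of weights, however they are computed. They also hold for arbitrarily large $N$. Splitting some $f_n$ into equal parts changes neither $p$ nor $M$, and it cannot make the best coreset smaller.

### 4.1 Optimality up to Constants

**Theorem 6.** *For each $a\ge1$ there is $c_a>0$ such that the following holds whenever $d\ge1/c_a$ and $\kappa,1/\varepsilon\in[1,d^a]$.*

*(i) Some model satisfying the assumptions of Theorem 3 with $D=d$ requires $c_a\kappa^2d/\varepsilon$ nonzero weights for $\mathrm{KL}(p\|p_w)\le\varepsilon$.*

*(ii) If $\kappa\le d$, some model satisfying the assumptions of Theorem 4 requires $c_a\kappa d/\varepsilon$ nonzero weights for the same guarantee.*

*Proof.* Let $k=\lceil3a\rceil+3$ and $r=\lfloor d/k\rfloor$. Label $kr$ of the coordinates as $z_{j,i}$, with $1\le j\le k$ and $i\in\mathbb Z_r$. Each shift $u\in\mathbb Z_r^k$ with $u_1=0$ defines $r$ products

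$$\prod_{j=1}^k\sin z_{j,\,i+u_j},\qquad i\in\mathbb Z_r,$$

which use disjoint coordinates. Take $m\le r^{k-1}$ shifts. For each one, form $G\le r$ disjoint groups of $\lfloor r/G\rfloor$ products, and sum each group. This gives $N=mG$ functions $g_n$. Each is $k$-smooth, and no product occurs twice.

We will use $f_n=Lg_n+e_n$, where $e_n$ is even in every coordinate. We will choose the prior so that $p$ is either uniform on $[-1,1]^d$ or standard Gaussian. In both cases the sines are independent and symmetric, with variance at least $1/4$.

Suppose that $w$ has at most $N/2$ nonzero entries and that $\mathrm{KL}(p\|p_w)\le\varepsilon$. Let $\rho=\log(p/p_w)$. Then $\mathbb E_p\rho_-\le\int(p_w-p)_+$, so Pinsker's inequality gives

$$\mathbb E_p|\rho|\le\varepsilon+\sqrt{2\varepsilon}\le3\sqrt\varepsilon .$$

Let $X=L\sum_n(w_n-1)g_n$. Negating all the coordinates $z_{1,i}$ negates $X$ and preserves $\rho-X$. Hence $\mathbb E_p|X|\le\mathbb E_p|\rho|$. The products are orthogonal and at least half of the weights vanish, so

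$$\mathbb E_pX^2\ge4^{-k-1}L^2mr.$$

The Bonami lemma [16, Sec. 9.1] states that $\mathbb EX^4\le9^k(\mathbb EX^2)^2$ for a multilinear polynomial of degree $k$ in independent symmetric variables of kurtosis at most nine. The sines have kurtosis at most four. Hölder's inequality then gives $\mathbb E_p|X|\ge3^{-k}(\mathbb E_pX^2)^{1/2}$. Altogether,

$$L^2mr\le36^{k+1}\varepsilon. \tag{6}$$

For (i), let $p$ be uniform on the cube. It is a Lipschitz image of a standard Gaussian, so it is $\sigma$-concentrated for an absolute constant $\sigma\ge1$. Take $\bar z=0$, $G=1$, $e_n=0$ and $L=\kappa/(\sigma^2km)$. Let $p_0\propto e^{\sum_nf_n}$ on the cube. Then $\sigma^2M=\kappa$. Inequality (6) fails for $m=\lfloor c\kappa^2r/\varepsilon\rfloor$ if $c=c(k)$ is small enough.

For (ii), take $G=\min\{\lfloor\kappa\rfloor,r\}$ and $L=1/(4km)$. Let $e_n$ be $Lk/2$ times the sum of squares of the coordinates used by $g_n$. Then $f_n$ is convex and $2kL$-smooth, so $M=G/2\le\kappa$. Also $\sum_n\nabla^2f_n\preceq I/2$. Therefore $f_0=\|z\|^2/2-\sum_nf_n$ defines, up to normalization, a log-concave prior. The posterior is standard Gaussian and $P=1$. Inequality (6) fails for $m=\lfloor cr/\varepsilon\rfloor$ if $c=c(k)$ is small enough.

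In both cases $1\le m\le rd^{3a}\le r^{k-1}$ for large $d$. So more than $mG/2$ nonzero weights are needed. ∎

### 4.2 Large Condition Numbers

In the convex construction above, each datum has curvature almost everywhere. For $\kappa>d$ we instead use data that matter only on rare events. The building block is the following lemma, proved in Appendix A.3. Here $\lambda_0$ is a large absolute constant.

**Lemma 8.** *Let $\lambda\ge\lambda_0$ and $m$ be integers, and let $b\ge1$ satisfy $2b\le m\le e^{\lambda/2}$. In dimension $64\lambda^3$ there are convex, $(b/m)$-smooth functions $f_1,\dots,f_m$ with the following property. Under a standard Gaussian prior, every $w\ge0$ with at most $m/2$ nonzero entries has*

$$\mathrm{KL}(p\|p_w)\ge\frac b{m\lambda^{23}}.$$

**Theorem 7.** *Let $\kappa\ge1$, $0<\varepsilon\le1$ and $\lambda=\lceil\lambda_0+2\log(\kappa d/\varepsilon)\rceil$. Suppose $d\ge\lambda^{27}$. Then some log-concave model with a standard Gaussian prior and $PM\le\kappa$ requires $\kappa d/(\varepsilon\lambda^{27})$ nonzero weights for $\mathrm{KL}(p\|p_w)\le\varepsilon$.*

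*Proof.* Form $B=\lfloor d/(64\lambda^3)\rfloor$ disjoint blocks of $64\lambda^3$ coordinates. From these, form $G=\min\{B,\lfloor\kappa\rfloor\}$ disjoint groups of $\lfloor B/G\rfloor$ blocks. Set

$$b=\kappa/G,\qquad m=\lfloor Bb/(5\varepsilon\lambda^{23})\rfloor.$$

The assumptions give $2b\le m\le\kappa d/\varepsilon\le e^{\lambda/2}$.

There is one datum for each group and each $i\le m$. It is the sum, over the blocks in that group, of the $i$th function of Lemma 8. It is $(b/m)$-smooth, so $M\le\kappa$. The posterior is 1-strongly log-concave, so $P\le1$.

Both $p$ and $p_w$ factor over blocks, and so the divergences add. If $w$ has at most $Gm/4$ nonzero entries, then at least half of the groups have at most $m/2$. These groups contain at least $B/4$ blocks, so

$$\mathrm{KL}(p\|p_w)\ge\frac{Bb}{4m\lambda^{23}}>\varepsilon .$$

Finally, $Gm/4\ge\kappa d/(5120\,\varepsilon\lambda^{26})\ge\kappa d/(\varepsilon\lambda^{27})$. ∎

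## 5 Discussion

### 5.1 Related Work

Huggins et al. [9] introduced Bayesian coresets using importance sampling. Campbell and Broderick [5] approximate the log-likelihood in a Hilbert norm, including a norm on gradients. Huggins et al. [10] convert such gradient errors into Wasserstein bounds, assuming that the coreset posterior is strongly log-concave. Campbell and Beronov [4] view $p_w$ as an exponential family in $w$, which is the source of our derivative formulas.

Subsampling followed by weight optimization is exact for Gaussian location models [6] and finite-dimensional exponential families [14]. It is nearly exact for strongly log-concave models [14]. Campbell [3] extends the analysis to obtain the $\mathrm{polylog}(N)$ guarantee described in the introduction. That result covers some unidentifiable and heavy-tailed models that ours do not. For the models studied here, our bounds are non-asymptotic, have no factor of $N$, and need no weight optimization. The worst-case lower bound rises from $d$ to the order of the upper bound.

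Several ingredients are borrowed:

- The anchored gradient bound and the probabilities $\pi$ come from Domke [8]. Kim et al. [11] give a version of that bound in terms of function values.
- Linearizing at the mode is a standard control variate in stochastic gradient MCMC [1].
- Rounding by a random walk that preserves linear constraints is the cube method of Deville and Tillé [7]. Our control of its covariance follows Bansal [2]. The $\sqrt{y_n}$ scaling is that of the Wright–Fisher diffusion.
- Lemma 8 uses a softened form of Nazarov's random polytope [15].

### 5.2 The Role of Balance

Campbell [3] shows that independent importance sampling incurs divergence of order at least $N/K$ in regular models. Our weights are also unbiased, and by Lemma 1 their covariance obeys a similar bound. The difference is that the $d$ linear terms at the anchor carry no noise. Theorems 3 and 4 show that these terms account for all of the growth with $N$ when $\kappa$ is bounded.

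### 5.3 Limitations

First, the analysis assumes exact arithmetic, and Theorem 4 assumes an exact mode. The cost of finding that mode is not counted. Second, although the running time is linear in $N$, its additive term is a polynomial of high degree. We have not optimized the step sizes or tested the method empirically. Third, Theorem 3 requires a bounded or truncated prior, and it is weak for posteriors with widely separated modes.

Finally, the lower bounds concern $\mathrm{KL}(p\|p_w)$, and hence $J$, but not $\mathrm{KL}(p_w\|p)$ alone. Theorem 7 leaves a polylogarithmic gap. Both lower bounds need the dimension to be large, so they do not exclude faster rates as $\varepsilon\to0$ with $d$ fixed.

## A Proofs

### A.1 Proof of Lemma 1

The vector $\xi$ is symmetric, and $\theta$ is unchanged when $\xi$ is negated. So $\delta$ is symmetric.

Given $B$, the matrix $\mathbb E\,\xi\xi^\top$ is an orthogonal projection divided by its rank. It is therefore at most $I_B/(d+1)$. Each index lies in $B$ with probability at most $4(d+1)/s$, so unconditionally $\mathbb E\,\xi\xi^\top\preceq(4/s)I$. The covariance bound follows from $\theta^2\le\eta^2/s$. By Cauchy–Schwarz,

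$$\|\delta\|_1\le\theta\Big(\sum_{n\in B}y_n\Big)^{1/2}\le\frac{2\eta\sqrt{d+1}}s\le\frac{3\eta\sqrt d}s.$$

For $S=2K,4K,8K,\dots$, let *phase* $S$ consist of the steps with $S/2<s\le S$. Put $\eta_S=\min\{1,S/(K^3d^6)\}$. During this phase, $\eta_S/2\le\eta\le\eta_S$.

Call a step *full* if $\theta=\eta/\sqrt s$. For any other step, one of the two signs of $\xi$ sends an entry to zero. So the expected number of non-full steps in the phase is at most $2S$.

To count full steps, use the potential $\sum_n\sqrt{y_n}$, which lies in $[0,\sqrt S]$ during the phase. For $|x|\le1$,

$$\tfrac12\big(\sqrt{1+x}+\sqrt{1-x}\big)\le1-x^2/8 .$$

Averaged over the sign of $\xi$, no step increases the potential, and a full step decreases it by at least

$$\sum_{n\in B}\frac{\theta^2\xi_n^2}{8\sqrt{y_n}}\ge\frac{\eta^2}{8\sqrt{2s}}\ge\frac{\eta_S^2}{46\sqrt S}.$$

Hence the phase has at most $48S/\eta_S^2$ steps in expectation. Each has duration at most $16\eta_S^2/S^2$. Summing over phases gives $\mathbb E\,\Omega\le768/K$. Only phases with $S\le2N$ occur, so the expected number of steps is $O(N+K^5d^{12})$.

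The set $B$ can be found by rejection sampling from a list of the nonzero entries. Finding $\xi$ is linear algebra in dimension $O(d)$. ∎

### A.2 Proof of Lemma 2

*Consequences of convexity.* Define

$$\phi_0(z)=f_0(z)-f_0(\bar z)+\sum_{n\ge1}\nabla f_n(\bar z)^\top(z-\bar z).$$

Optimality of $\bar z$ gives $\phi_0\ge0$. For balanced $y$ we have $p_y\propto e^{-U}$, where $U=\phi_0+\sum_{n\ge1}y_n\phi_n$. The function $U$ is convex, nonnegative and zero at $\bar z$.

For $0<t\le1$, put $z_t=\bar z+t(z-\bar z)$. Then $U(z_t)\le tU(z)\le U(z)$. Changing variables gives, for any function $H\ge0$,

$$\int e^{-tU}\le t^{-d}\int e^{-U},\qquad \mathbb E_{p_y}H(z_t)\le t^{-d}\,\mathbb E_{p_y}H(z). \tag{7}$$

In particular, $p_{y'}$ is normalizable for every balanced $y'\ge ty$. Integrable log-concave functions have exponential tails, which justifies the differentiation in Theorem 4.

Taking $t=1/2$ in (7) gives $\mathbb E_{p_y}e^{U/2}\le2^d$. Therefore $\|U\|_q\lesssim d+q$.

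*The gradient bound.* Each $\phi_n$ is $M$-smooth, and its stationary point $\bar z$ is a global minimum with value zero. A gradient step from $z$ with step size $1/M$ lowers $\phi_n$ by at least $\|\nabla\phi_n(z)\|^2/(2M)$. So $\|\nabla\phi_n\|^2\le2M\phi_n$, and

$$\sum_ny_n\|\nabla\phi_n\|^2\le2MU. \tag{8}$$

*The Poincaré constant.* We use Milman's stability theorem [13, Sec. 5]. It states that two log-concave probability measures within total variation distance $3/4$ have Poincaré constants within an absolute factor of each other. (It is formulated there for Cheeger constants, which the same paper shows to be equivalent for log-concave measures.) By Pinsker's inequality, $\Phi(y)\le1$ thus implies that $p_y$ has Poincaré constant $P_y\lesssim P$.

Let $X\ge0$ be locally Lipschitz, with $X$ and $\nabla X$ of polynomial growth. For $q\ge2$, apply the Poincaré inequality to $X^q$, followed by Hölder's inequality:

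$$\|X^2\|_q^q\le\|X^2\|_{q/2}^q+q^2P_y\,\|X^2\|_q^{q-1}\,\big\|\|\nabla X\|^2\big\|_q .$$

Divide by $\|X^2\|_q^{q-1}$ and iterate. When $q$ is a power of two, this gives

$$\|X^2\|_q\le\mathbb E_{p_y}X^2+2q^2P_y\,\big\|\|\nabla X\|^2\big\|_q. \tag{9}$$

*The bound on $\Gamma_y$.* The Poincaré inequality and (8) give

$$\mathbb E_{p_y}\Gamma_y\le2P_yM\,\mathbb E_{p_y}U\lesssim\kappa d.$$

For $X=\sqrt{\Gamma_y}$, Cauchy–Schwarz and (8) give $\|\nabla X\|^2\le2MU$ almost everywhere. Round $q$ up to a power of two and apply (9). This gives $\|\Gamma_y\|_q\lesssim q^2\kappa(d+q)\lesssim q^3\kappa d$.

*The bound on $Q$.* Let $\mu$ be the mean of $p_y$, and let $u$ be a unit vector parallel to $\mu-\bar z$. Apply (7) with $H(z)=(u^\top(z-\mu))^2$. By Jensen's inequality,

$$(1-t)^2\|\mu-\bar z\|^2\le t^{-d}P_y .$$

Taking $t=d/(d+1)$ gives $\|\mu-\bar z\|^2\le e(d+1)^2P_y$. Next, (9) with $X=\|z-\mu\|$ gives $\|X^2\|_4\lesssim dP_y$. Together these show that $\|Q\|_4\lesssim MP_yd^2\lesssim\kappa d^2$. ∎

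### A.3 Proof of Lemma 8

Let $d_0=64\lambda^3$, and let $\gamma$ be the standard Gaussian distribution on $\mathbb R^{d_0}$. Expectations without a subscript are Gaussian. Throughout, $\lambda$ is sufficiently large.

*A loss and a test function.* Put $t=\sqrt{2\log(2b)}$, so that $1\le t^2\le\lambda$. On the interval $I=[t,t+1/\lambda]$, the standard normal density $\varphi$ lies between $c/b$ and $1/b$ for an absolute constant $c>0$.

Identify $I$ affinely with $[-1,1]$. Let $H$ be $(1-x^2)^2$ times the orthogonal polynomial of degree $5\lambda$ for the weight $(1-x^2)^2$. Then $H$ and $H'$ vanish at the endpoints of $I$. Also, $H$ integrates to zero against every polynomial of degree below $5\lambda$.

Define $h=H''/\varphi$ on $I$ and $h=0$ elsewhere, with $H$ scaled so that $\|h\|_\infty=1$. Integrating by parts shows that $h$ is orthogonal, under the Gaussian, to all polynomials of degree below $5\lambda$. Also $\mathbb Eh^2\le1/b$.

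Let $\psi$ be the $C^{1,1}$ function that vanishes on $(-\infty,t]$ and whose second derivative is the indicator of $\{x\in I:H(x)>0\}$. It is convex and 1-smooth, with $0\le\psi(x)\le|x|/\lambda$. Integrating by parts again,

$$\alpha:=\mathbb E[h\psi]=\int_IH\psi''=\frac12\int_I|H| .$$

The Markov brothers' inequality gives $\|F'\|_\infty\lesssim\lambda^3\|F\|_\infty$ on $I$ for polynomials $F$ of degree at most $9\lambda$. Hence

$$\int_I|H|\gtrsim\lambda^{-3}\|H\|_\infty\gtrsim\lambda^{-9}\|H''\|_\infty .$$

Since $\|H''\|_\infty\ge c/b$, and $|h\psi|\le1$ on $I$, we conclude that

$$\frac1{b\lambda^9}\lesssim\alpha\le\frac1b. \tag{10}$$

*Directions.* Draw $u_1,\dots,u_m$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Define

$$\mathcal G=\big\{z:\ \|z\|^2\le(1+1/\lambda)d_0,\ \ \#\{i:u_i^\top z\ge t\}\le12\lambda m/b\big\}.$$

The norm condition fails with $\gamma$-probability at most $e^{-d_0/(8\lambda^2)}=e^{-8\lambda}$. For a fixed $z$ that satisfies it, Hoeffding's inequality gives

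$$\mathbb P(u_i^\top z\ge t)\le e^{-t^2/2+1/2}\le1/b .$$

By the Chernoff bound, the count condition then fails with probability at most $2^{-12\lambda}$. Hoeffding's inequality also gives $\mathbb P(|u_i^\top u_j|>1/2)\le2e^{-d_0/8}$ for $i\ne j$. By Markov's inequality and a union bound, we can fix directions such that

$$\gamma(\mathcal G^c)\le e^{-6\lambda},\qquad |u_i^\top u_j|\le1/2\quad(i\ne j).$$

Write $h_i=h(u_i^\top z)$ and $\psi_i=\psi(u_i^\top z)$. Both have $L^2(\gamma)$ norm at most one. The Hermite expansion of $h$ has no terms of degree below $5\lambda$. The degree-$k$ term of a cross expectation is multiplied by $(u_i^\top u_j)^k$. Hence

$$|\mathbb E\,h_i\psi_j|\le2^{-5\lambda},\qquad|\mathbb E\,h_ih_j|\le2^{-5\lambda}\qquad(i\ne j). \tag{11}$$

*The model.* Let $L=b/(m\lambda^2)$, $f_i=L\psi_i$ and $S=\sum_if_i$. On $\mathcal G$,

$$S\le L\cdot\frac{12\lambda m}b\cdot\frac{\sqrt{2d_0}}\lambda\le1 .$$

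So $Z=\mathbb Ee^{-S}$ lies in $[1/4,1]$, and $p\ge\gamma/e$ on $\mathcal G$. Also $\mathbb E_pS\le1/(eZ)\le2$.

Take $w\ge0$ with at most $m/2$ nonzero entries. We may assume $\mathrm{KL}(p\|p_w)\le1$. With $Z_w=\mathbb Ee^{-\sum_iw_if_i}$, put

$$\rho=\log\frac p{p_w}=L\sum_i(w_i-1)\psi_i+\log\frac{Z_w}Z .$$

*A crude bound on the weights.* Every $f_i$ vanishes on the unit ball, so $1\ge Z_w\ge\gamma(\|z\|\le1)\ge e^{-d_0^2}$. Thus $|\log(Z_w/Z)|\le d_0^2$.

Since $\mathbb E\psi_i\ge\alpha$, Cauchy–Schwarz gives $\mathbb E_p\psi_i\ge(\alpha-e^{-3\lambda})/e\ge\alpha/4$. The assumption $\mathbb E_p\rho\le1$ now implies $L\sum_iw_i\le4(3+d_0^2)/\alpha$. By (10) and $b\le e^{\lambda/2}$,

$$\|\rho\|_{L^2(\gamma)}\le L\sum_i|w_i-1|+d_0^2\le e^\lambda. \tag{12}$$

*Detecting the missing data.* Let $\mathcal A=\{i:w_i=0\}$, and define

$$T=-\theta\sum_{i\in\mathcal A}h_i,\qquad\theta=\frac{L\alpha b}6\le L .$$

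Then $|T|\le m$ everywhere, and $|T|\le12/\lambda\le1/e$ on $\mathcal G$.

The function $\Lambda(x)=x+e^{-x}-1$ is nonnegative, and $\mathrm{KL}(p\|p_w)=\mathbb E_p\Lambda(\rho)$. Its convex conjugate is $x+(1-x)\log(1-x)$, which is at most $x^2$ for $x\le1$. So $\Lambda(\rho)\ge eT\rho-e^2T^2$ on $\mathcal G$. Therefore

$$\begin{aligned}
\mathrm{KL}(p\|p_w)&\ge\mathbb E\big[(T\rho-eT^2)\mathbf 1_{\mathcal G}\big]\\
&\ge\mathbb E[T\rho]-e\,\mathbb ET^2-me^{-2\lambda}\\
&\ge|\mathcal A|\Big(\theta L\alpha-\frac{e\theta^2}b\Big)-(me^\lambda+em^2)2^{-5\lambda}-me^{-2\lambda}\\
&\ge\frac{mL^2\alpha^2b}{24}-e^{-\lambda}.
\end{aligned}$$

The second line uses Cauchy–Schwarz and (12). The third uses $\mathbb Eh_i=0$, (11) and (12). The last uses $|\mathcal A|\ge m/2$ and $m\le e^{\lambda/2}$.

By (10), the first term is at least a constant times $b/(m\lambda^{22})$. The subtracted term is at most $e^{-\lambda/2}b/m$. For large $\lambda$, the difference is at least $b/(m\lambda^{23})$. ∎
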